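# What a noise-like residual guarantees for the minimizers of (nonconvex) regularized least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restoration is commonly trusted when its residual looks like the noise. We determine what this test proves for regularized least-squares. The noise is white and Gaussian, the image is drawn from any prior with a finite second moment, and the error is the mean-square error on the restored data. Take any nondecreasing potential function and any measurable choice of local minimizers. If the residual has a sub-Gaussian law and the energy of the noise, the error is at most a multiple of an explicit average of the Bayes errors at higher noise levels. For every bounded symmetric prior, this average is reached by local minimizers of a specially built cost-function, once zero coordinates are appended to the image. Convex regularization obeys a smaller average. Its error is also at most five times that of any nonexpansive estimator, plus a multiple of the relative entropy of the residual with respect to the noise. As a consequence, at a fixed noise level, countably many convex regularizers can be merged into one that competes with each of them at every image.

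*Key words and phrases.* Image restoration, Regularization, Nonconvex analysis, Local minimizers, Residual whiteness, Discrepancy principle, Bayes error.

## 1. Introduction.

An image or a signal $x\in\mathbb R^p$ is observed through $y=Ax+n\in\mathbb R^q$, where the matrix $A$ is arbitrary and $n\sim\mathcal N(0,\sigma^2I)$. It is restored by a local minimizer $\hat x$ of

$$\mathcal F_y(x)=\|Ax-y\|^2+\beta\Phi(x),\qquad\beta>0. \tag{1}$$

The standard regularization terms read

$$\Phi(x)=\sum_{i=1}^r\varphi(\|G_ix\|), \tag{2}$$

for linear operators $G_i$ and a potential function $\varphi$. We work under one of two assumptions.

**H1.** $\Phi$ is finite and $\Phi(tx)\le\Phi(x)$ for all $x$ and all $t\in[0,1]$.

This holds for (2) whenever $\varphi$ is nondecreasing. It covers total variation as well as the Potts, Mumford–Shah and Perona–Malik potentials.

**H2.** $\Phi$ is convex, proper and lower semicontinuous, and $\mathcal F_y$ has a minimizer for every $y$.

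The image $x$ is random and independent of $n$. We put $u=Ax$ and assume only that $\mathbb E\|u\|^2<\infty$. The local minimizer is chosen by any measurable rule $y\mapsto\hat x$. The *residual* and the *error* are

$$\hat n=y-A\hat x,\qquad \mathcal E=\mathbb E\|A\hat x-u\|^2=\mathbb E\|\hat n-n\|^2 .$$

Nikolova [16] proved, for large classes of nonconvex and nonsmooth potentials, that every local minimizer satisfies $\|A\hat x\|\le\|y\|$. She also showed that edge-preserving potentials make the residual bounded when $A$ is onto, and observed that the solution therefore distorts the Gaussian noise model [16, Remark 6]; see also [17]. This raises a question: what does the law of the residual say about the quality of the solution?

Practice assumes that it says a great deal. One asks that $\hat n$ have the energy of the noise [15] and that it contain no structure [1, 5, 10, 11]. We measure the first property by the *energy deficit*

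$$\delta=q\sigma^2-\mathbb E\|\hat n\|^2 .$$

For the second, we call $\hat n$ *$\lambda$-sub-Gaussian* if

$$\mathbb E\,e^{\langle v,\hat n\rangle}\le e^{\lambda^2\sigma^2\|v\|^2/2},\qquad\forall v\in\mathbb R^q. \tag{3}$$

Expectations are over both the image and the noise. Thus $\delta$ and $\lambda$ are determined by the law of the noisy data, with no ground truth.

Without an assumption on $\Phi$ these tests prove nothing. If $x=0$, $A=I$ and $\beta\Phi=-\frac12\|\cdot\|^2$, then $\hat x=2y$. The residual $-n$ has exactly the law of the noise, while $\mathcal E=4q\sigma^2$.

We show that under H1 the tests compare every local minimizer with the best of *all* estimators. Let $z$ be standard Gaussian and independent of $u$, and let

$$M(\tau)=\mathbb E\big\|u-\mathbb E[u\mid u+\tau z]\big\|^2$$

be the Bayes error at noise level $\tau$. Define

$$B_1=\int_0^1M(\sigma/s)\,ds,\qquad B_2=\int_0^1M(\sigma/\sqrt s)\,ds. \tag{4}$$

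Since $M$ is nondecreasing, $M(\sigma)\le B_2\le B_1$. Our bounds are listed in Table 1. Their constants do not depend on the dimensions, on $A$, on $\Phi$ or on the prior.

| Regularizer | Residual | Bound on $\mathcal E$ |
|---|---|---|
| H1, any local minimizer | $\lambda$-sub-Gaussian | $\delta+2\sqrt2\,\lambda B_1$ |
| H2 | $\lambda$-sub-Gaussian | $\delta+2\lambda^2B_2$ |
| H2 | relative entropy $K$ with respect to the noise | $\mathcal R+2(\sqrt{\mathcal R}+\sigma\sqrt K)^2$ |

TABLE 1. The main bounds. Here $\mathcal R$ is the error of any nonexpansive estimator.

We are not aware of earlier bounds of this kind for arbitrary local minimizers. Whiteness criteria for nonlinear methods [1, 11] are supported mainly by experiments. The guarantees of [8] concern estimators of least complexity under constraints on the residual. In [9], denoisers are trained so that their residual matches the noise, and a linear Gaussian case is analyzed. Stein's formula [19] evaluates the error of a weakly differentiable estimator but does not compare it with the optimum. Moreover, minimizers of nonconvex costs usually jump.

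Several of our tools are borrowed. The information bound on conditional means is that of [18], and its use across scales is in the spirit of [3]. Optimal couplings with a Gaussian vector have been compared with rate–distortion integrals in [13] and with integrals of the Bayes error in [21]. Inequality (11) below belongs to that circle of ideas, and we do not claim it as new. The change of variables in section 3.2 follows the transport proofs of entropy inequalities [2, 7].

**Content of the paper.** Section 2 proves the bound for all local minimizers. It then shows that $B_1$ is the right quantity for every bounded symmetric prior, if the operators $G_i$ are unrestricted and zero coordinates may be appended. Section 3 treats convex regularization. In section 4 the entropy bound is used to merge convex regularizers. Section 5 concludes, and the lemmas are proved in the appendix. In all proofs we rescale so that $\sigma=1$.

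## 2. Bounds for the local minimizers.

### 2.1. Upper bounds.

We start from a sharper form of the bound on the restored data in [16]. Under the assumptions of that paper, it also follows from the representation $A\hat x=Cy$, $0\preceq C\preceq I$, obtained there.

**Proposition 1.** *Let H1 hold and let $\hat x$ be a local minimizer of $\mathcal F_y$. Then*

$$\langle\hat n,A\hat x\rangle\ge0,\quad\text{that is,}\quad\|A\hat x\|^2+\|\hat n\|^2\le\|y\|^2. \tag{5}$$

*Proof.* For $t<1$ close to $1$ we have $\mathcal F_y(t\hat x)\ge\mathcal F_y(\hat x)$. By H1, this gives $\|\hat n+(1-t)A\hat x\|^2\ge\|\hat n\|^2$. Expand, divide by $1-t$ and let $t\to1$. □

Expanding the squared norm of $n=\hat n+(A\hat x-u)$ gives the identity

$$\mathcal E=\delta-2\,\mathbb E\langle\hat n,A\hat x-u\rangle . \tag{6}$$

**Theorem 2.1.** *Let H1 hold and let $\hat x$ be any measurable choice of local minimizers. If $\hat n$ is $\lambda$-sub-Gaussian, then*

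$$\mathcal E\le\delta+2\sqrt2\,\lambda B_1. \tag{7}$$

**Remark 1.** The best estimator passes both tests. The residual of the posterior mean is $\mathbb E[n\mid y]$, for which $\delta=M(\sigma)$ and, by Jensen's inequality, $\lambda=1$. Notice also that (3) is one-sided, so it is compatible with the bounded residuals found in [16].

**Remark 2.** Suppose that some method, of any kind, has error at most $e_0(\tau/\sigma)^\kappa$ at every noise level $\tau\ge\sigma$. If $\kappa<1$, then $B_1\le e_0/(1-\kappa)$. Every choice of local minimizers with $\lambda=O(1)$ and $\delta=O(e_0)$ then has error $O(e_0)$. If $\kappa=1$ and $V=\mathbb E\|u\|^2\ge e_0$, then $B_1\le e_0(1+\log(V/e_0))$, because $M\le V$.

The proof reveals $u$ gradually through an auxiliary observation. Let $W$ be a standard Brownian motion in $\mathbb R^q$, independent of $(x,n)$. For $0\le t<1$, let $\mathcal G_t$ be the $\sigma$-field generated by $(su+W_s)_{s\le t}$. Let $\mathcal G_1$ be generated by $u$ and $W$. Put $m(t)=M(t^{-1/2})$ and $m(0)=\mathbb E\|u-\mathbb Eu\|^2$.

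**Lemma 2.2.** *Let $\sigma=1$. For $t<1$ we have $\mathbb E\|u-\mathbb E[u\mid\mathcal G_t]\|^2=m(t)$. If $\hat n$ is a $\lambda$-sub-Gaussian function of $y$, then*

$$\mathbb E\big\|\mathbb E[\hat n\mid\mathcal G_t]\big\|^2\le\lambda^2\int_0^tm(s)\,ds,\qquad0\le t\le1. \tag{8}$$

*In particular, $\mathbb E\|\mathbb E[\hat n\mid u]\|^2\le\lambda^2B_2$.*

*Proof of Theorem 2.1.* By (5) and (6), $\mathcal E\le\delta+2\mathbb E\langle\hat n,u\rangle$. It remains to show that $\mathbb E\langle\hat n,u\rangle\le\sqrt2\lambda B_1$.

Fix $N$. For $0\le j\le N$ put $s_j=j/N$ and

$$w_j=\mathbb E[\hat n\mid\mathcal G_{s_j^2}],\quad u_j=\mathbb E[u\mid\mathcal G_{s_j^2}],\quad a_j=\mathbb E\|w_j\|^2,\quad m_j=\mathbb E\|u-u_j\|^2 .$$

Condition (3) forces $\mathbb E\hat n=0$, so $w_0=0$. Also $u_N=u$, so $m_N=0$. The increments of the two martingales at different times are orthogonal. Hence, by the Schwarz inequality,

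$$\mathbb E\langle\hat n,u\rangle=\sum_{j=1}^N\mathbb E\langle w_j-w_{j-1},u_j-u_{j-1}\rangle\le\Big(\sum_{j=1}^N\frac{a_j-a_{j-1}}{s_j}\Big)^{1/2}\Big(\sum_{j=1}^Ns_j(m_{j-1}-m_j)\Big)^{1/2}.$$

The weights $1/s_j$ are positive and decreasing, so the first sum on the right is a combination of $a_1,\dots,a_N$ with nonnegative coefficients. We may therefore replace each $a_j$ by its bound in (8):

$$\sum_{j=1}^N\frac{a_j-a_{j-1}}{s_j}\le\lambda^2\sum_{j=1}^N\frac1{s_j}\int_{s_{j-1}}^{s_j}2s\,m(s^2)\,ds\le2\lambda^2B_1 .$$

The second sum equals $\frac1N\sum_{j=0}^{N-1}m(s_j^2)$. Since $m$ is bounded and monotone, it tends to $\int_0^1m(s^2)\,ds=B_1$ as $N\to\infty$. □

Many whiteness tests look only at second moments. These give a parallel bound.

**Proposition 2.** *Let H1 hold and let $\mathbb E[\hat n\hat n^T]\preceq\lambda^2\sigma^2I$. Denote by $\alpha_i^2$, $\alpha_i\ge0$, the eigenvalues of $\mathbb E[uu^T]$. Then*

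$$\mathcal E\le2\delta+4\sum_i\min\{\lambda\sigma\alpha_i,\alpha_i^2\}.$$

*Proof.* Use coordinates in an eigenbasis. On the one hand, $\mathbb E\,\hat n_iu_i\le\lambda\alpha_i$. On the other hand,

$$\mathbb E\,\hat n_iu_i=\mathbb E(\hat n_i-n_i)u_i\le\tfrac14\mathbb E(\hat n_i-n_i)^2+\alpha_i^2.$$

Thus $\mathcal E\le\delta+\frac12\mathcal E+2\sum_i\min\{\lambda\alpha_i,\alpha_i^2\}$, and $\mathcal E$ is finite by (5). □

If $M$ is replaced in (4) by the error of the best linear filter, $B_1$ becomes $\sum_i\sigma\alpha_i\arctan(\alpha_i/\sigma)$. For $\lambda=1$ this is of the order of the sum above. So second-order whiteness compares $\hat x$ with Wiener filters, whereas (3) compares it with all estimators.

### 2.2. Tightness.

One might hope to replace $B_1$ in (7) by $M(\sigma)$, or by something in between. The next theorem rules this out for each bounded symmetric prior separately. Appending zero coordinates to a prior does not change $M$.

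**Theorem 2.3.** *Let $u\in\mathbb R^d$ be bounded, symmetric in law and not almost surely zero, and let $\varepsilon>0$. There exist $q>d$, operators $G_i$ and $\beta>0$ with the following property. For*

$$x=(u,0)\in\mathbb R^q,\qquad A=I,\qquad\varphi(t)=\min\{t^2,1\},$$

*some measurable choice of local minimizers of (1)-(2) has a $(1+\varepsilon)$-sub-Gaussian residual and satisfies*

$$|\delta|\le\varepsilon\sigma^2,\qquad\mathcal E\ge B_1 .$$

We recall some known facts. Let $\mathcal T$ be the set of 1-Lipschitz maps that are gradients of convex functions. By [14], $T\in\mathcal T$ if and only if there is a proper lower semicontinuous convex $\Psi$ such that $y-T(y)$ minimizes $\|\cdot-y\|^2+\Psi$ for all $y$. Every such map satisfies

$$\|T(y)-T(y')\|^2\le\langle T(y)-T(y'),y-y'\rangle. \tag{9}$$

**Proposition 3** (Brenier [4], Caffarelli [6]). *Let $u$ be bounded and let $z$ be standard Gaussian and independent of $u$. For $\tau>0$ there is a unique continuous gradient of a convex function, $T_\tau$, such that $T_\tau(u+\tau z)$ is standard Gaussian. This vector maximizes $\mathbb E\langle u+\tau z,\zeta\rangle$ over all standard Gaussian vectors $\zeta$. The map $T_\tau$ is $1/\tau$-Lipschitz.*

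Caffarelli's theorem gives the Lipschitz bound whenever the source has a smooth density $e^{-V}$ with $\nabla^2V\preceq\tau^{-2}I$. Here $\nabla^2V=\tau^{-2}I-\tau^{-4}\operatorname{Cov}(u\mid u+\tau z)$.

The first lemma below is a converse to Proposition 1.

**Lemma 2.4.** *Let $y$ have a density on $\mathbb R^q$, $q\ge2$. Let $x^\circ$ be an odd measurable map with $\langle y-x^\circ(y),x^\circ(y)\rangle\ge0$. There are cost-functions (1)-(2) with $A=I$ and $\varphi(t)=\min\{t^2,1\}$, and odd measurable choices $\hat x_k$ of their local minimizers, such that $\hat x_k(y)\to x^\circ(y)$ in probability.*

**Lemma 2.5.** *Let $\sigma=1$. Let $w_k$ be centered random vectors with $\|w_k\|\le c+\|n\|$ for a constant $c$. Suppose that they converge in probability to a 1-sub-Gaussian vector. Then for every $\lambda>1$, $w_k$ is $\lambda$-sub-Gaussian for large $k$.*

*Proof of Theorem 2.3.*

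*Step 1: the slack in (5).* Let $T=T_1\in\mathcal T$ be given by Proposition 3. By uniqueness $T$ is odd, so $T(0)=0$. By (9),

$$g(y'):=\langle T(y'),y'-T(y')\rangle\ge0,\qquad\forall y'\in\mathbb R^d .$$

Put $\zeta_\tau=T_\tau(u+\tau z)$ and $\omega(\tau)=\mathbb E\langle u+\tau z,\zeta_\tau\rangle-\tau d$. Then $\omega(1)=\mathbb E\,g(u+z)$. Comparing $\zeta_\tau$ with $z$ shows that $\omega\ge0$. Since $u+\tau z-\tau\zeta_\tau$ is an estimator of $u$ at noise level $\tau$,

$$2\big(d-\mathbb E\langle z,\zeta_\tau\rangle\big)=\mathbb E\|z-\zeta_\tau\|^2\ge M(\tau)/\tau^2. \tag{10}$$

For $\tau'<\tau$, use $\zeta_\tau$ as a competitor at level $\tau'$. This gives

$$\omega(\tau')-\omega(\tau)\ge(\tau-\tau')\big(d-\mathbb E\langle z,\zeta_\tau\rangle\big)\ge(\tau-\tau')\frac{M(\tau)}{2\tau^2}.$$

Summing over fine partitions of $[1,L]$ and letting $L\to\infty$, we find

$$\mathbb E\,g(u+z)\ge\frac12\int_1^\infty\frac{M(\tau)}{\tau^2}\,d\tau=\frac{B_1}2. \tag{11}$$

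*Step 2: turning the slack into error.* Let $q=d+2\ell$ and write $y=(y',y'')$. Here $y'=u+z$, and $y''\in\mathbb R^{2\ell}\simeq\mathbb C^\ell$ is pure noise. Define $\theta(y)\in[0,\pi]$ and $n^\circ$ by

$$(1-\cos\theta)\|y''\|^2=\min\{g(y'),2\|y''\|^2\},\qquad n^\circ=\big(T(y'),e^{\mathrm i\theta}y''\big),$$

with $\theta=0$ if $y''=0$. Given $y'$ and $\|y''\|$, the angle is fixed and $y''$ is uniform on a sphere. Hence $n^\circ$ is exactly standard Gaussian. The map $x^\circ(y)=y-n^\circ$ is odd, and

$$\langle n^\circ,x^\circ\rangle=g(y')-(1-\cos\theta)\|y''\|^2\ge0 .$$

Its error is

$$\mathbb E\|n^\circ-n\|^2=\mathbb E\|\zeta_1-z\|^2+2\,\mathbb E\min\{g(y'),2\|y''\|^2\}.$$

By (10), (11) and monotone convergence, the limit as $\ell\to\infty$ is at least $M(1)+B_1$. Since $u$ is not constant, $M(1)>0$. Fix $\ell$ such that this error exceeds $B_1$.

*Step 3: passing to local minimizers.* Take $\hat x_k$ from Lemma 2.4. The residuals converge to $n^\circ$ in probability. They are centered by symmetry, and (5) bounds their norms by $\|y\|\le c+\|n\|$. By dominated convergence, $\delta\to0$ and $\mathcal E\to\mathbb E\|n^\circ-n\|^2>B_1$. Lemma 2.5 completes the proof. □

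## 3. Bounds for convex regularization.

Under H2 the residual is a function $\hat n=T(y)$ with $T\in\mathcal T$. Indeed, $\frac2\beta A^T\hat n\in\partial\Phi(\hat x)$, so the monotonicity of $\partial\Phi$ gives (9). Moreover, $T$ is the gradient of the convex function $y\mapsto\frac12\min\mathcal F_y$.

### 3.1. Sub-Gaussian residuals.

**Theorem 3.1.** *Let H2 hold. If $\hat n$ is $\lambda$-sub-Gaussian, then $\mathcal E\le\delta+2\lambda^2B_2$.*

The gain over Theorem 2.1 can be exponential. Let $u$ be uniform on a centered segment of length $\Lambda\sigma$, with $\Lambda\ge2$. Then $M(\tau)$ is of order $\min\{\tau^2,\Lambda^2\sigma^2\}$. Hence $B_2$ is of order $\sigma^2\log\Lambda$, while $B_1$ is of order $\sigma^2\Lambda$.

*Proof.* Put $e=A\hat x-u=n-\hat n$ and $b=\mathbb E[\hat n\mid u]$, so that $\mathbb E[e\mid u]=-b$. Let $\hat n'$ and $e'$ correspond to the same $u$ and an independent copy of the noise. By (9), $\langle\hat n-\hat n',e-e'\rangle\ge0$. Taking expectations gives $\mathbb E\langle\hat n,e\rangle\ge-\mathbb E\|b\|^2$. Now apply (6) and Lemma 2.2. □

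**Remark 3.** The quantity $B_2$ is reached in the following example. Let $\sigma=1$ and $A=I$, and let $\zeta$ be uniform on $Z=\{-1,1\}^q$. Choose a unit vector $a$ such that the numbers $\langle a,v\rangle$, $v\in Z$, are distinct. Put

$$x=\Lambda\langle a,\zeta\rangle a,\qquad\beta\Phi(\cdot)=\max_{v\in Z}\big\{2\langle v,\cdot\rangle-\Lambda\langle a,v\rangle^2\big\}.$$

The residual is symmetric in law and lies in $[-1,1]^q$. It equals $\zeta$ when $v=\zeta$ attains the maximum at the point $y-\zeta$, that is, when

$$\Lambda\langle a,\zeta-v\rangle^2+2\langle\zeta-v,n-\zeta\rangle\ge0,\qquad\forall v\in Z.$$

So $\hat n\to\zeta$ almost surely as $\Lambda\to\infty$. Hence $\delta\to0$, $\mathcal E\to2q$, and by Lemma 2.5 we can take $\lambda\to1$. On the other hand, $B_2$ is twice the mutual information of $u$ and $y$, by (15) below, so $B_2\le2q\log2<2q$.

In this example the projection onto the line $\mathbb Ra$ has error $1$. A dimension-free comparison with such an estimator requires a finer test.

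### 3.2. Residuals that are close to the noise in entropy.

Let $\gamma$ be the density of $n$. If $\hat n$ has a density $f$, put $K=\int f\log(f/\gamma)$. Otherwise put $K=\infty$.

**Theorem 3.2.** *Let H2 hold. Let $D:\mathbb R^q\to\mathbb R^q$ be nonexpansive (1-Lipschitz), and put $\mathcal R=\mathbb E\|D(y)-u\|^2$. Then*

$$\mathcal E\le\mathcal R+2\big(\sqrt{\mathcal R}+\sigma\sqrt K\big)^2\le5\mathcal R+4\sigma^2K. \tag{12}$$

The restored data given by any other regularizer satisfying H2, with any $\beta$, is an admissible $D$. No averaging over noise levels remains. Thus a convex regularizer can be much worse than another one only if it distorts the law of the noise, and (12) says by how much.

We need two lemmas. A map $S$ is called monotone if $\langle S(y)-S(y'),y-y'\rangle\ge0$ for all $y,y'$. The Frobenius norm is denoted $\|\cdot\|_F$.

**Lemma 3.3.** *Let $\sigma=1$ and let $D$ be nonexpansive. There is a smooth, Lipschitz, monotone map $S$ such that for every fixed $u\in\mathbb R^q$ and every $c\ge1$,*

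$$\mathbb E\|S(u+n)-n\|^2+c\,\mathbb E\|\nabla S(u+n)-I\|_F^2\le(1+c)\,\mathbb E\|D(u+n)-u\|^2 .$$

**Lemma 3.4.** *Let $H$ be symmetric positive definite, let $L+L^T\succeq0$, and let $0<t<1$. Then $\det((1-t)H+tL)>0$ and*

$$\log\frac{\det((1-t)H+tL)}{\det H}\ge t\operatorname{tr}(L-H)-\frac t{1-t}\|L-I\|_F^2 .$$

*Proof of Theorem 3.2.* Assume $K<\infty$. Fix $t\in(0,1)$, take $S$ from Lemma 3.3 and put $Q=(1-t)T+tS$.

*Injectivity.* The matrix $\nabla T$ exists and is symmetric positive semidefinite almost everywhere. By the area formula, the set where it is singular has a negligible image under $T$. Since $T(y)$ has a density, this set has probability zero. So $\nabla T\succ0$ on a Borel set $\Omega$ of probability one.

Let $y_0\in\Omega$ and $v\ne0$. The function $s\mapsto\langle T(y_0+sv)-T(y_0),v\rangle$ is nondecreasing and has a positive derivative at $0$. It is therefore positive at $s=1$. Since $S$ is monotone, $\langle Q(y_0+v)-Q(y_0),v\rangle>0$ as well. Thus $T$ and $Q$ are injective on $\Omega$.

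*Change of variables.* By the area formula, the density of $y$ equals $f(T)\det\nabla T$ almost everywhere on $\Omega$. A second use of the formula gives

$$\mathbb E\,\frac{\gamma(Q)\det\nabla Q}{f(T)\det\nabla T}=\int_\Omega\gamma(Q)\det\nabla Q\le1,$$

where all maps under the expectation are evaluated at $y$. Now $K=\mathbb E\log(f/\gamma)(T)$. By Jensen's inequality,

$$K\ge\mathbb E\Big[\tfrac12\|T\|^2-\tfrac12\|Q\|^2+\log\frac{\det\nabla Q}{\det\nabla T}\Big]. \tag{13}$$

The first two terms are integrable, since $T$ and $Q$ are Lipschitz. By Lemma 3.4, the last term is at least the bounded function

$$\operatorname{tr}\nabla(Q-T)-\frac t{1-t}\|\nabla S-I\|_F^2 .$$

*Integration by parts.* Conditionally on $u$, Stein's identity [19] applies to the Lipschitz map $Q-T$. It gives $\mathbb E\operatorname{tr}\nabla(Q-T)=\mathbb E\langle n,Q-T\rangle$. Inserting this in (13) and completing the squares yields

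$$K\ge\tfrac12\mathbb E\|T-n\|^2-\tfrac12\mathbb E\|Q-n\|^2-\frac t{1-t}\,\mathbb E\|\nabla S-I\|_F^2 .$$

By convexity, $\|Q-n\|^2\le(1-t)\|T-n\|^2+t\|S-n\|^2$. Using Lemma 3.3 with $c=2/(1-t)$, we obtain

$$\mathcal E\le\mathbb E\|S-n\|^2+\frac2{1-t}\mathbb E\|\nabla S-I\|_F^2+\frac{2K}t\le\mathcal R+\frac{2\mathcal R}{1-t}+\frac{2K}t .$$

The infimum over $t$ gives (12). □

## 4. Merging convex regularizers.

Different images call for different regularizers, and the minimum of convex functions is usually not convex. The term in $K$ in (12) shows that convexity can nevertheless be kept. In this section $x$ is deterministic, $\beta=1$, and $\mathcal E(\Phi,x)$ denotes the error of $\Phi$ at $x$, averaged over the noise.

**Theorem 4.1.** *Fix $A$ and $\sigma$. Let $\Phi_1,\Phi_2,\dots$ satisfy H2, and let $\pi_j>0$ with $\sum_j\pi_j\le1$. There is a regularizer $\Phi$ satisfying H2 such that*

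$$\mathcal E(\Phi,x)\le\inf_j\Big\{5\,\mathcal E(\Phi_j,x)+4\sigma^2\log\frac1{\pi_j}\Big\},\qquad\forall x\in\mathbb R^p .$$

The family may contain different convex potentials, different operators $G_i$ and different spatially varying weights.

*Proof.* The minimizers depend only on the projection of $y$ onto the range of $A$, so we may assume that $A$ is onto. Let $T^j\in\mathcal T$ be the residual map of $\Phi_j$, and put $\rho(T,u)=\mathbb E\|T(u+n)-n\|^2$. It suffices to find $T\in\mathcal T$ such that

$$\rho(T,u)\le5\rho(T^j,u)+4\log(1/\pi_j),\qquad\forall(u,j). \tag{14}$$

We then take $\Phi=\Psi\circ A$, where $\Psi$ corresponds to $T$ as in section 2.2.

A bound on $\rho(T,u)$ bounds $\|T(u)\|$. By Ascoli's theorem and Fatou's lemma, the sublevel sets of $\rho(\cdot,u)$ in $\mathcal T$ are compact for locally uniform convergence. It is thus enough to satisfy finitely many of the inequalities (14), up to an arbitrarily small error. The set $\mathcal T$ and the functions $\rho(\cdot,u)$ are convex. By the separation theorem, it is enough to satisfy any one convex combination of these inequalities.

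Such a combination is a finitely supported law on pairs $(u,j)$. For the indices $j$ that occur, let $\mu_j$ be the law of $u$ given $j$. Rescale their weights $\pi_j$ to weights $\pi_j'\ge\pi_j$ with sum one. Let $T\in\mathcal T$ be the map of Proposition 3 for the prior $\sum_j\pi'_j\mu_j$ and $\tau=1$.

Let $\nu_j$ be the law of $T(u+n)$ when $u\sim\mu_j$. Then $\sum_j\pi_j'\nu_j$ is standard Gaussian. So $\nu_j$ has density at most $\gamma/\pi_j$, and its relative entropy is at most $\log(1/\pi_j)$. Theorem 3.2, with the prior $\mu_j$ and $D=I-T^j$, gives the $\mu_j$-average of (14). Averaging over $j$ ends the proof. □

## 5. Conclusion.

Under white Gaussian noise, a sub-Gaussian residual with the right energy controls the error of every local minimizer under H1, however many local minima there are. The level it certifies is $B_1$, and Theorem 2.3 shows that this level is reached. Convexity lowers it to $B_2$. With an entropy test, convexity lowers it further, to the order of the best nonexpansive error.

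The results have the following limits.

- They concern the restored data $A\hat x$.
- The tests bear on the law of the residual, not on a single realization.
- The entropy $K$ is infinite for many nonsmooth regularizers, in which case Theorem 3.2 is empty.
- The operators in Theorem 2.3 are not finite differences, so better bounds may hold for particular $G_i$.
- The regularizer in Theorem 4.1 need not have the form (2), and we give no efficient way to compute it.

## 6. Appendix.

*Proof of Lemma 2.2.* Given $tu+W_t$, the rest of the path on $[0,t]$ is described by a Brownian bridge independent of $u$. So for $0<t<1$, observing $\mathcal G_t$ amounts to observing $u+t^{-1/2}z$. This proves the first claim.

Write $\mathcal I$ for mutual information. By [20], whenever $\mathbb E\|u\|^2<\infty$,

$$\mathcal I(u;u+t^{-1/2}z)=\frac12\int_0^tm(s)\,ds. \tag{15}$$

Let $\nu$ be a law with mean $b$ and relative entropy $h$ with respect to the law of $\hat n$. The variational formula for relative entropy and (3) give $\langle v,b\rangle\le h+\lambda^2\|v\|^2/2$ for all $v$. Hence $\|b\|^2\le2\lambda^2h$. Applying this to the conditional laws of $\hat n$ gives

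$$\mathbb E\|\mathbb E[\hat n\mid\mathcal G_t]\|^2\le2\lambda^2\,\mathcal I(\hat n;\mathcal G_t).$$

For $t<1$, $\hat n$ and $\mathcal G_t$ are independent given $u$, so $\mathcal I(\hat n;\mathcal G_t)\le\mathcal I(u;\mathcal G_t)$. For $t=1$, we have $\mathcal I(\hat n;\mathcal G_1)=\mathcal I(\hat n;u)\le\mathcal I(y;u)$. In both cases (15) yields (8). Finally, $\mathbb E[\hat n\mid\mathcal G_1]=\mathbb E[\hat n\mid u]$ and $\int_0^1m=B_2$. □

*Proof of Lemma 2.4.* Put $C(y)=x^\circ(x^\circ)^T/\langle x^\circ,y\rangle$, with $C(y)=0$ if $x^\circ(y)=0$. Then $C$ is even and $C(y)y=x^\circ(y)$. Since $\langle x^\circ,y\rangle\ge\|x^\circ\|^2$, the matrix $C(y)$ lies in the compact set of matrices $\kappa P$, where $0\le\kappa\le1$ and $P$ is the orthogonal projector onto a line.

Fix $\eta>0$. Choose a finite $\eta$-net $\{\kappa_iP_i\}$ of this set for the spectral norm, with $\kappa_i>0$ and distinct lines. Define

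$$G_i=\beta^{-1/2}(\kappa_i^{-1}-1)^{1/2}P_i+\beta^{1/2}(I-P_i).$$

Let $i=i(y)$ be the first index such that $\kappa_iP_i$ is within $\eta$ of $C(y)$. The quadratic function $\|x-y\|^2+\beta\|G_ix\|^2$ is minimized at

$$x_\beta=\kappa_iP_iy+(1+\beta^2)^{-1}(I-P_i)y .$$

Comparison with $x=0$ gives $\beta\|G_ix_\beta\|^2\le\|y\|^2$. Almost surely $P_iy\ne0$, and then for $j\ne i$,

$$\|G_jx_\beta\|\ge\beta^{1/2}\|(I-P_j)x_\beta\|\to\infty\quad\text{as }\beta\to\infty .$$

So with probability tending to one, $\|G_ix_\beta\|<1<\|G_jx_\beta\|$ for all $j\neq i$. On this symmetric event, $\mathcal F_y$ equals the above quadratic function plus a constant near $x_\beta$. Thus $x_\beta$ is a local minimizer, and we take $\hat x=x_\beta$.

Off this event we take a global minimizer. The function $\mathcal F_y$ is the minimum, over $J\subset\{1,\dots,r\}$, of

$$\|x-y\|^2+\beta\sum_{j\in J}\|G_jx\|^2+\beta(r-|J|).$$

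We choose the first $J$, in a fixed order, with the least minimum, and we take its minimizer. The resulting rule is odd and measurable.

As $\beta\to\infty$, $\hat x$ tends in probability to $\kappa_iP_iy$, which is within $\eta\|y\|$ of $x^\circ(y)$. A diagonal sequence with $\eta\to0$ gives the result. □

*Proof of Lemma 2.5.* Let $\psi_k(v)=\mathbb E\,e^{\langle v,w_k\rangle}$, and let $\psi$ be the same function for the limit. Gaussian concentration for $\|n\|$ gives

$$\psi_k(v)\le\exp\big((c+\sqrt q)\|v\|+\|v\|^2/2\big).$$

This proves (3) outside a ball that does not depend on $k$. On that ball, $\nabla^2\psi_k\to\nabla^2\psi$ uniformly, by dominated convergence. All these functions have value $1$ and gradient $0$ at the origin. So there are $\varepsilon_k\to0$ such that, on the ball,

$$\psi_k(v)\le\psi(v)+\varepsilon_k\|v\|^2\le e^{(1/2+\varepsilon_k)\|v\|^2}.\qquad\square$$

*Proof of Lemma 3.3.* The map $S_0=I-D$ is monotone and 2-Lipschitz. Let $\kappa=\sqrt2-1$. Since $2\kappa<1$, the equation $v=S_0(y-\kappa v)$ has a unique solution $v=S_1(y)$. For two points $y,y'$, the monotonicity of $S_0$ gives $\langle v-v',y-y'\rangle\ge\kappa\|v-v'\|^2$. So $S_1$ is monotone and Lipschitz.

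Fix $u$. For $\xi\in\mathbb R^q$ put

$$e_0(\xi)=\xi-S_0(u+\xi)=D(u+\xi)-u,\qquad e_1(\xi)=\xi-S_1(u+\sqrt2\,\xi).$$

The equation defining $S_1$ reads $\xi-e_1=S_0(u+\xi+\kappa e_1)$. By monotonicity, $\langle e_0-e_1,e_1\rangle\ge0$. Hence $\|e_1\|\le\|e_0\|$.

Define $S(y)=\sqrt2\,\mathbb E\,S_1(y+z)$, with $z$ standard Gaussian and independent of $n$. This map is smooth, monotone and Lipschitz, and it does not depend on $u$. With $\xi=(n+z)/\sqrt2$,

$$S(u+n)-n=-\sqrt2\,\mathbb E[e_1(\xi)\mid n].$$

Expand $e_1=\sum_{k\ge0}h_k$ into Hermite components of degree $k$. We have $\mathbb E[h_k(\xi)\mid n]=2^{-k/2}h_k(n)$ and $\mathbb E\|\nabla h_k\|_F^2=k\,\mathbb E\|h_k\|^2$. By orthogonality, the left side of the claimed inequality equals

$$\sum_{k\ge0}(1+ck)\,2^{1-k}\,\mathbb E\|h_k\|^2 .$$

For $c\ge1$, every coefficient is at most $1+c$. Finally, $\sum_k\mathbb E\|h_k\|^2=\mathbb E\|e_1\|^2\le\mathbb E\|e_0\|^2$. □

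*Proof of Lemma 3.4.* Let $N=(L+L^T)/2$ and $C=(1-t)H+tN\succ0$. Then $(1-t)H+tL=C^{1/2}(I+J)C^{1/2}$ with $J$ antisymmetric. Its determinant is therefore at least $\det C$. From $\log s\le s-1$ we get

$$\log\det C-\log\det H\ge\operatorname{tr}\big(C^{-1}(C-H)\big).$$

Since $C-H=t(N-H)=\frac t{1-t}(N-C)$, the right side equals

$$t\operatorname{tr}(L-H)+\frac t{1-t}\operatorname{tr}\big(C^{-1}N+C-N-I\big).$$

Expanding $\|C^{-1/2}N^{1/2}-C^{1/2}\|_F^2\ge0$ gives $\operatorname{tr}(C^{-1}N+C)\ge2\operatorname{tr}N^{1/2}$. So the last trace is at least $-\|N^{1/2}-I\|_F^2$. To conclude, notice that $\|N^{1/2}-I\|_F\le\|N-I\|_F\le\|L-I\|_F$. □
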